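# Size Generalization on Sets and Graphs: An Elementary Proof of the Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor on sets or graphs is often fitted on small objects and used on large ones. Tahmasebi and Weber (2026) determined the sample cost of doing so under exact transfer: the error is logarithmic in the sample size under polynomial source decay, and nearly parametric under fast exponential decay. Their proof uses Meinardus' asymptotic formula for partitions, an asymptotic count of unlabeled multigraphs, and sub-Gaussian concentration over a net. We prove the same theorem, with every regime and every constant in the exponents, in about a page and without these tools. One geometric-series inequality bounds the number of invariant features for both sets and graphs, a variance calculation controls the estimator, and one substitution gives all the rates. A separate short argument recovers the matching minimax lower bounds.

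## 1 Introduction

Models for sets and graphs accept inputs of any size, but their training data usually cover few sizes. It is therefore natural to ask how many samples of size $d$ guarantee a given accuracy at all sizes $D\ge d$.

Tahmasebi and Weber (2026), henceforth TW, answered this with rates that depend on neither $d$ nor $D$. Their estimator minimizes the empirical risk over invariant polynomials of degree at most $k$. To analyze it, they need the growth in $k$ of the number of such polynomials. For sets, they take this from the theorem of Meinardus (1954), a result of complex saddle-point analysis. For graphs, they state an enumeration formula without deriving it. This leads to our question:

> *Can the scaling laws, including their sharp constants, be proved without asymptotic enumeration?*

They can. An error guarantee needs only an upper bound on the number of features. Each feature is encoded by a multiset, and multisets can be bounded by evaluating a product of geometric series at one real point. We keep the estimator of TW and their division of the error into approximation and estimation. Table 1 shows what changes.

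**Table 1: Ingredients of the two proofs.**

| Step | TW | This paper |
|---|---|---|
| Set features | Meinardus' theorem | Inequality (A.2) |
| Graph features | Multigraph asymptotics | The same inequality |
| Estimation | Sub-Gaussian tails, sphere net, union bound | Variance of a sample mean |
| Rates | Four balancing equations, solved by regime | One substitution, (A.5) |

Our contributions are as follows.

- We give a self-contained proof of the main theorem of TW (Theorem 4.1 and Appendix A). It needs only bounded variance of the score.
- We prove the matching lower bounds, again without quoting an enumeration result (Theorem 4.2 and Appendix B). The main theorem does not depend on this part.

## 2 Related Work

**Learning across sizes.** Transfer between graph sizes has been analyzed through graphons (Ruiz et al., 2020). More general frameworks rest on limit spaces (Levin et al., 2025) or sampling maps (Levin and Chandrasekaran, 2026). The model and both theorems treated here are due to TW, and we know of no other proof of them.

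**Counting invariant polynomials.** Bounding coefficients by a single value of their generating function is classical. For partitions, see Apostol (1976, Chapter 14) and Pribitkin (2009); our set bound adapts that argument. The closest result on symmetric polynomials is Theorem 3.8 of Bachmayr et al. (2021), proved by the recurrence method of Erdős (1942). It has the correct power of $k$ in the exponent. For $r\ge2$, however, its constant exceeds the constant $C_r$ needed in the critical and subcritical rates. Counts of graphs by their number of edges go back to Lupanov (1960). Our lower bound for sets is a direct proof of a special case of the exponential Tauberian theorems of Hardy and Ramanujan (1917) and Kohlbecker (1958).

**Series estimation and lower bounds.** Controlling a series estimator by a second moment is standard (Newey, 1997). The testing argument in Appendix B is that of Assouad (1983); see also Tsybakov (2009). We claim none of these devices as new. Our observation is that they suffice for the full result.

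## 3 Problem Statement

**Sets and graphs.** Fix $r\ge1$. An object of size $d$ is a point of $\mathbb R^{r\times d}$ (a set) or $\mathbb R^{r\times d\times d}$ (a graph), and $S_d$ permutes its elements or nodes. We observe i.i.d. samples $Z_1,\dots,Z_n$ at size $d$. The target $f_d^\star$ lies in the Hilbert space $\mathcal H_d^{\rm inv}$ of invariant $L^2$ functions, with norm $\|\cdot\|_d$. The underlying measure is Gaussian for density estimation and is the input law for regression.

**Polynomial models.** Let $\mathcal V_{d,k}$ be the space of invariant polynomials of degree at most $k$, and put
$$q(k)=\sup_{d\ge1}\dim\mathcal V_{d,k}.$$
This function is nondecreasing and unbounded. Viewing $\mathcal V_{d,k}$ inside $\mathcal H_d^{\rm inv}$ can only lower its dimension. The model $\mathcal F_{d,k}\subseteq\mathcal V_{d,k}$ is the whole space for regression, and consists of its admissible densities for density estimation. Given a loss $\ell$, let $f_k^\circ$ minimize the population risk over $\mathcal F_{d,k}$, and let $\hat f_k$ minimize $\widehat L(f)=n^{-1}\sum_i\ell(Z_i,f)$ over the same class.

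**Assumptions.** The source envelope is $b(k)=k^{-\tau}$ or $b(k)=e^{-ak^\nu}$, where $\tau,a,\nu>0$. The positive constants $C,\sigma,\alpha$ below are uniform in $n$, $d$, $k$ and the target. Gradients are taken in orthonormal coordinates.

- **(H1) Exact transfer.** For each $D\ge d$, a given linear isometry $T_{d\to D}:\mathcal H_d^{\rm inv}\to\mathcal H_D^{\rm inv}$ sends $f_d^\star$ to $f_D^\star$.
- **(H2) Approximation.** $\|f_k^\circ-f_d^\star\|_d^2\le Cb(k)$.
- **(H3) Score.** Each coordinate of $S=\nabla\ell(Z_1,f_k^\circ)$ has variance at most $\sigma^2$, and $\langle\mathbb ES,f-f_k^\circ\rangle\ge0$ for all $f\in\mathcal F_{d,k}$.
- **(H4) Curvature.** Write $h=\hat f_k-f_k^\circ$, and let $G$ be the event that
$$\widehat L(\hat f_k)\ge\widehat L(f_k^\circ)+\langle\nabla\widehat L(f_k^\circ),h\rangle+\tfrac\alpha2\|h\|_d^2.$$
Then $\mathbb P(G)\ge1-\eta$ whenever $n\ge C(q(k)+\log(1/\eta))$.

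**Relation to the original hypotheses.** The assumptions of TW imply these. Condition (H2) combines their source and calibration conditions. Their score is mean-zero and sub-Gaussian (their Lemma F.1), which gives (H3). The inequality in (H3) is the first-order optimality condition, so it also allows a minimizer on the boundary of a convex model. Their main text assumes curvature outright, while their Appendix F lets it fail with small probability. Condition (H4) covers both versions.

## 4 Main Results

### 4.1 Dimension-free scaling laws

Let $\beta=r/(r+1)$ for sets and $\beta=1$ for graphs. Define
$$C_r=\frac{r+1}{r}\bigl(r\zeta(r+1)\bigr)^{1/(r+1)},\qquad \varepsilon_n=\min_{k\ge1}\Bigl\{b(k)+\frac{q(k)}n\Bigr\},$$
and let $k_n$ attain the minimum. Neither $\varepsilon_n$ nor $k_n$ depends on the object size.

**Table 2: The rates of TW.**

| Source decay | Sets | Graphs |
|---|---|---|
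| $k^{-\tau}$ | $(\log n)^{-\tau(r+1)/r}$ | $(\log n/\log\log n)^{-\tau}$ |
| $e^{-ak^\nu}$, $\nu>\beta$ | $n^{-1+o(1)}$ | $n^{-1+o(1)}$ |
| $e^{-ak^\nu}$, $\nu=\beta$ | $n^{-a/(a+C_r)+o(1)}$ | $\exp[-(a+o(1))\log n/\log\log n]$ |
| $e^{-ak^\nu}$, $\nu<\beta$ | $\exp[-(a+o(1))(\log n/C_r)^{\nu/\beta}]$ | $\exp[-(a+o(1))(\log n/\log\log n)^\nu]$ |

**Theorem 4.1 (Scaling laws; TW, Theorem 4.1).** *Assume (H1)–(H4) and fix $\delta\in(0,1)$. There are constants $K$ and $n_0$, independent of the sizes and the target, such that for $n\ge n_0$, with probability at least $1-\delta$,*
$$\sup_{D\ge d}\bigl\|T_{d\to D}\hat f_{k_n}-f_D^\star\bigr\|_D^2\le K\varepsilon_n.$$
*Moreover, $\varepsilon_n$ is at most a constant times the corresponding rate in Table 2.*

As in TW, the loss may be squared loss, negative log-likelihood, or any other loss for which the hypotheses hold.

### 4.2 Minimax optimality

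The lower bound uses the local richness condition of TW on the class of targets.

- **(R)** There are constants $c_0,c_1,c_2>0$ with the following property. For each $k\ge1$, there are a size $d$, a function $f_0$, and orthonormal $\psi_1,\dots,\psi_m\in\mathcal H_d^{\rm inv}$ with $m\ge c_0q(k)$. Whenever $mu^2\le c_1b(k)$, all the functions
$$f_\omega=f_0+u\sum_{j=1}^m\omega_j\psi_j,\qquad\omega\in\{-1,1\}^m,$$
are size-$d$ targets in the class. The laws of $n$ samples under two sign vectors that differ in one place have KL divergence at most $c_2nu^2$.

**Theorem 4.2 (Minimax optimality; TW, Theorem 4.2).** *Assume (R). For all large $n$ and every estimator, there are a training size $d$ and a target for which, with probability at least $1/8$, the squared error at $D=d$ is at least a constant times the rate in Table 2.*

Thus the rates of Theorem 4.1 are optimal in probability, and they are lower bounds for the minimax expected error. Under (H1)–(H4), they are also attained in expectation if curvature holds almost surely, as in the main text of TW, or if the target norms are uniformly bounded (Appendix B.3).

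### 4.3 Discussion

All entries of Table 2 have one explanation. Put
$$\kappa_n=(\log n/C_r)^{1/\beta}\quad\text{for sets},\qquad\kappa_n=\log n/\log\log n\quad\text{for graphs}.$$

> *Fitting up to degree $c\kappa_n$ uses $n^{c^\beta+o(1)}$ features.*

Each regime corresponds to a choice of the number $c$. Theorem 4.1 needs only the upper half of this statement, and Theorem 4.2 needs the lower half.

Condition (H1) relates the targets only from the training size upward. One could read TW as requiring consistency all the way from size one. Theorem 4.1 holds under either reading, but the stronger reading is incompatible with (R), as Appendix C shows. This is why we use (H1).

## 5 Conclusion

The scaling laws of TW follow from a variance calculation, one bound on multisets, and one choice of scale. Even the sharp constant $C_r$ comes from minimizing $tk+\zeta(r+1)t^{-r}$ over a real variable $t$. The same generating function also shows that this constant cannot be improved.

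## References

- T. M. Apostol. *Introduction to Analytic Number Theory*. Springer, 1976.
- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.
- M. Bachmayr, G. Dusson, C. Ortner, and J. Thomas. Polynomial approximation of symmetric functions. arXiv:2109.14771, 2021.
- P. Erdős. On an elementary proof of some asymptotic formulas in the theory of partitions. *Ann. of Math.*, 43, 1942.
- G. H. Hardy and S. Ramanujan. Asymptotic formulae for the distribution of integers of various types. *Proc. London Math. Soc.*, 16, 1917.
- E. E. Kohlbecker. Weak asymptotic properties of partitions. *Trans. Amer. Math. Soc.*, 88, 1958.
- E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
- E. Levin, Y. Ma, M. Díaz, and S. Villar. On transferring transferability: Towards a theory for size generalization. *NeurIPS*, 2025.
- O. B. Lupanov. On asymptotic estimates of the number of graphs and networks with $n$ edges. *Problemy Kibernetiki*, 4, 1960.
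- G. Meinardus. Asymptotische Aussagen über Partitionen. *Math. Z.*, 59, 1954.
- W. K. Newey. Convergence rates and asymptotic normality for series estimators. *J. Econometrics*, 79, 1997.
- W. de Azevedo Pribitkin. Simple upper bounds for partition functions. *Ramanujan J.*, 18, 2009.
- L. Ruiz, L. Chamon, and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.
- B. Tahmasebi and M. Weber. Dimension-free scaling laws for size generalization: An exponential separation. arXiv:2610.19279, 2026.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proof of Theorem 4.1

### A.1 Estimation and transfer

Take $k=k_n$. By (H1), the squared error at every size $D\ge d$ equals $\Delta=\|\hat f_k-f_d^\star\|_d^2$.

Let $g=\nabla\widehat L(f_k^\circ)-\mathbb ES$. This is a centered sample mean with at most $q(k)$ coordinates, so $\mathbb E\|g\|^2\le\sigma^2q(k)/n$. On $G$, the optimality of $\hat f_k$ and (H3) give
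$$0\ge\widehat L(\hat f_k)-\widehat L(f_k^\circ)\ge\langle g,h\rangle+\tfrac\alpha2\|h\|_d^2.$$
Hence $\|h\|_d\le2\|g\|/\alpha$ by Cauchy–Schwarz. Together with (H2), this yields
$$\mathbb E[\Delta\mathbf 1_G]\le2Cb(k)+\frac{8\sigma^2}{\alpha^2}\frac{q(k)}n\le C'\varepsilon_n.\tag{A.1}$$

We have $q(k_n)/n\le\varepsilon_n$, and $\varepsilon_n\to0$ by Section A.3. So (H4) gives $\mathbb P(G^c)\le e^{-n/(2C)}\le\delta/2$ for large $n$. By Markov's inequality, $\Delta\le2C'\varepsilon_n/\delta$ with probability at least $1-\delta$. It remains to bound the deterministic sequence $\varepsilon_n$.

### A.2 One counting inequality

**Lemma A.1.** *As $k\to\infty$, $\log q(k)\le(1+o(1))C_rk^\beta$ for sets, and $\log q(k)\le(1+o(1))k\log k$ for graphs.*

*Proof.* A polynomial is invariant exactly when its coefficients are constant on each $S_d$-orbit of monomials. Thus $\dim\mathcal V_{d,k}$ is the number of orbits of degree at most $k$.

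Suppose that, for every $d$, these orbits are encoded injectively by multisets $M$ of total weight $|M|\le k$, over an alphabet that does not depend on $d$. Write $|v|$ for the weight of a letter $v$. Each such multiset satisfies $1\le e^{tk}e^{-t|M|}$ for $t>0$. Therefore
$$q(k)\le e^{tk}\Phi(t),\qquad\Phi(t)=\sum_Me^{-t|M|}=\prod_v\frac1{1-e^{-t|v|}},\tag{A.2}$$
where the sum runs over all finite multisets.

*Graphs.* A monomial of degree at most $k$ touches at most $2k$ nodes, so each orbit has a representative using only nodes from $\{1,\dots,2k\}$. Encode the orbit by the factors of one such representative. The alphabet has $4rk^2$ letters, each of weight one. For $k\ge2$, taking $t=\log k$ gives
$$q(k)\le k^k(1-1/k)^{-4rk^2}\le k^ke^{8rk}.$$

*Sets.* A monomial assigns an exponent vector in $\mathbb Z_{\ge0}^r$ to each element. Its orbit is determined by the multiset of nonzero exponent vectors, where $|v|=v_1+\dots+v_r$. Expanding the logarithm and summing over $v$ gives
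$$\log\Phi(t)=\sum_{i\ge1}\frac1i\sum_{v\ne0}e^{-it|v|}=\sum_{i\ge1}\frac{(1-e^{-it})^{-r}-1}{i}.\tag{A.3}$$
Since $(1-e^{-s})^{-1}\le1+1/s$, the binomial theorem bounds this by
$$\sum_{l=1}^r\binom rl\zeta(l+1)t^{-l}=(1+o(1))\,\zeta(r+1)t^{-r}\qquad(t\to0).$$
Take $t_k=(r\zeta(r+1)/k)^{1/(r+1)}$. Then
$$t_kk=\beta C_rk^\beta,\qquad\zeta(r+1)t_k^{-r}=(1-\beta)C_rk^\beta,\tag{A.4}$$
and (A.2) gives the claim. ∎

### A.3 Set and graph rates

Fix $c\in(0,1)$ and substitute $k=\lceil c\kappa_n\rceil$, with $\kappa_n$ as in Section 4.3. For both sets and graphs, Lemma A.1 gives $q(k)\le n^{c^\beta+o(1)}$. Hence
$$\varepsilon_n\le b(c\kappa_n)+n^{c^\beta-1+o(1)}.\tag{A.5}$$

**Polynomial source decay.** Taking $c=1/2$ gives $\varepsilon_n=O(\kappa_n^{-\tau})$.

**Exponential source decay.** Here (A.5) implies
$$\log(1/\varepsilon_n)\ge(1-o(1))\min\{c^\nu a\kappa_n^\nu,\ (1-c^\beta)\log n\}.$$
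The left side does not depend on $c$, so we may optimize $c$ after letting $n\to\infty$.

- If $\nu>\beta$, then $\kappa_n^\nu/\log n\to\infty$. Letting $c\downarrow0$ gives $\varepsilon_n\le n^{-1+o(1)}$.
- If $\nu=\beta$ for sets, then $\kappa_n^\nu=\log n/C_r$. Taking $c^\beta=C_r/(a+C_r)$ gives $\varepsilon_n\le n^{-a/(a+C_r)+o(1)}$.
- In all other cases, $\kappa_n^\nu/\log n\to0$. Letting $c\uparrow1$ gives $\varepsilon_n\le\exp[-(a+o(1))\kappa_n^\nu]$.

These are the entries of Table 2, so Theorem 4.1 is proved. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 The feature bounds are sharp

**Lemma B.1.** *We have $\log q(k)\sim C_rk^\beta$ for sets, and $\log q(k)\sim k\log k$ for graphs.*

*Proof.* By Lemma A.1, only the lower bounds remain.

*Graphs.* One channel supplies at least $d^{2k}/k!$ monomials of degree $k$, and an orbit has at most $d!$ members. With $d=\lceil k/\log k\rceil$,
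$$\log q(k)\ge2k\log d-k\log k-d\log d\ge k\log k-2k\log\log k-O(k).$$

*Sets.* Every multiset of weight $j$ encodes an orbit once $d\ge j$, so $\Phi(t)\le\sum_{j\ge0}q(j)e^{-tj}$. Since $\sum_{j\ge0}(j+2)^{-2}<1$, some $j=j(k)$ satisfies
$$q(j)e^{-t_kj}\ge(j+2)^{-2}\Phi(t_k).$$
The terms of (A.3) are positive, and $t^r$ times the $i$th term tends to $i^{-r-1}$ as $t\to0$. Hence $\log\Phi(t)\ge(1-o(1))\zeta(r+1)t^{-r}$. Writing $x=j/k$ and using (A.4), we obtain
$$\log q(j)+2\log(j+2)\ge(1-o(1))(\beta x+1-\beta)C_rk^\beta.\tag{B.1}$$

This forces $j\to\infty$. Lemma A.1 then bounds the left side by $(1+o(1))x^\beta C_rk^\beta$, so
$$\frac{x^\beta}{\beta x+1-\beta}\ge1-o(1).$$
As a function of $x$, this ratio increases strictly on $(0,1]$, equals $1$ at $x=1$, and decreases strictly afterwards. It follows that $j(k)\sim k$, and (B.1) gives $\log q(j(k))\ge(1-o(1))C_rk^\beta$.

Finally, fix $\theta\in(0,1)$. For large $k$ we have $j(\lfloor\theta k\rfloor)\le k$, so monotonicity gives $\log q(k)\ge(\theta^\beta-o(1))C_rk^\beta$. Let $\theta\uparrow1$. ∎

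### B.2 Testing the signs

Fix $k$. In (R), take $u>0$ with $u^2=\min\{c_1b(k)/m,\ 1/(2c_2n)\}$, and draw $\omega$ uniformly. Let $\hat f$ be the output of any estimator at size $d$. We may assume that it is square integrable, since otherwise its error is infinite. Guess $\omega_j$ by the sign of $\langle\hat f-f_0,\psi_j\rangle_d$, and let $W$ count the wrong guesses. Bessel's inequality gives $\|\hat f-f_\omega\|_d^2\ge u^2W$.

By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, two sample laws that differ only in $\omega_j$ are within total variation distance $1/2$. Their probabilities of a wrong $j$th guess therefore sum to at least $1/2$. Thus $\mathbb EW\ge m/4$. Since $W\le m$, we get $\mathbb P(W\ge m/8)\ge1/8$. For some $\omega$, then, with probability at least $1/8$,
$$\|\hat f-f_\omega\|_d^2\ge\frac{mu^2}8\gtrsim\min\Bigl\{b(k),\frac{q(k)}n\Bigr\}.\tag{B.2}$$

### B.3 Evaluation of the bounds

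For fixed $c>0$ and $k=\lceil c\kappa_n\rceil$, Lemma B.1 gives $q(k)/n=n^{c^\beta-1+o(1)}$. In particular, if $c>1$, the minimum in (B.2) equals $b(k)$ for large $n$.

**Polynomial source decay.** Taking $c=2$ gives a constant times $\kappa_n^{-\tau}$.

**Exponential source decay.** If $\nu>\beta$, taking $k=1$ gives a constant times $1/n$. If $\nu=\beta$ for sets, taking $c^\beta=C_r/(a+C_r)$ makes both terms in (B.2) equal to $n^{-a/(a+C_r)+o(1)}$. In the remaining cases, letting $c\downarrow1$ gives $\exp[-(a+o(1))\kappa_n^\nu]$. This proves Theorem 4.2. ∎

**Upper bounds in expectation.** If $\mathbb P(G)=1$, then (A.1) already bounds the expected error. Suppose instead that all targets have norm at most $R$. Project $\hat f_{k_n}$ onto the ball of radius $R$ before transferring it. This does not increase the squared error and caps it at $4R^2$. For large $n$, the expected error is then at most $C'\varepsilon_n+4R^2e^{-n/(2C)}$, which is $O(\varepsilon_n)$ because $\varepsilon_n\ge1/n$.

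## Appendix C. The Range of the Transfer Assumption

Fix the transfer maps. Suppose that every target satisfied $f_d^\star=T_{1\to d}f_1^\star$, with the source condition also holding at size one. We show that (R) would fail.

Given $k$, take $d$ from (R). Every size-$d$ target would lie within squared distance $Cb(k^2)$ of $U=T_{1\to d}\mathcal V_{1,k^2}$, a space of dimension at most $(k^2+1)^r$. By Lemma B.1, $m\ge2\dim U$ for large $k$. Take $mu^2=c_1b(k)$, and let $Q$ be the orthogonal projection onto $U^\perp$. Averaging over $\omega$ gives
$$Cb(k^2)\ge\mathbb E_\omega\|Qf_\omega\|_d^2\ge u^2\sum_j\|Q\psi_j\|_d^2\ge u^2(m-\dim U)\ge\tfrac12c_1b(k).$$
For either envelope, this is false when $k$ is large. The minimax theorem should therefore be read with consistency imposed from the training size upward, as in (H1).
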